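\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title[Interpolation on lines by sums of $r$ ridge functions]{Sums of $r$ ridge functions can interpolate on $r$ lines but never on $r+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2013, Ismailov and Pinkus determined on which unions of straight lines arbitrary data can be interpolated by sums of ridge functions with two fixed directions. They conjectured that $r$ directions allow interpolation on $r$ lines, apart from special configurations, and never on $r+1$ lines. We settle this problem for every $r$. Interpolation on $r+1$ lines is always impossible. It is possible on almost every $r$-tuple of lines in the plane, and also in any dimension if the directions are not coplanar. The case of coplanar directions reduces to the plane.
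\end{abstract}

\maketitle

\section{Introduction}

Ridge functions, that is, functions of the form $g(\ba\cdot\bx)$, are among the basic tools of multivariate approximation. They are the plane waves of partial differential equations, the back projections of tomography and the units of neural networks (see \cite{Is21,Pin}). In many applications the directions $\ba^1,\dots,\ba^r\in\R^d$ are fixed in advance and only the univariate functions are free. One then works with the sums
\begin{equation*}
\sum_{i=1}^{r}g_i(\ba^i\cdot\bx),\qquad g_i:\R\to\R. \tag{1}
\end{equation*}
Call $X\subset\R^d$ an \textit{interpolation set} if every function $F:X\to\R$ is the restriction of such a sum. No regularity is asked of $F$ or of the $g_i$. This paper is about interpolation sets made of straight lines.

Finite interpolation sets were studied by Braess and Pinkus \cite{BP}. At the other extreme, for $d\geq2$ no interpolation set has interior points (see \cite{Is08}). The intermediate case of lines was taken up by Ismailov and Pinkus \cite{IP}, who analyzed one and two directions completely. Their results include the following.

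\bigskip

\textbf{Theorem 1} (Ismailov and Pinkus \cite{IP}). \textit{Let $r=2$ and let $\ba^1,\ba^2\in\R^d$ be linearly independent. Then no union of three distinct lines is an interpolation set.}

\textit{If $d=2$, the union of two nonparallel lines with direction vectors $\bb^1,\bb^2$ is an interpolation set if and only if}
\begin{equation*}
(\ba^1\cdot\bb^1)(\ba^2\cdot\bb^2)+(\ba^1\cdot\bb^2)(\ba^2\cdot\bb^1)\neq0.
\end{equation*}

\bigskip

They conjectured that the pattern persists: with $r$ directions, interpolation should be possible on $r$ lines except in special cases, and impossible on any $r+1$ lines (see also \cite[Chapter 12]{Pin}). In 2024, Akhmedov and Ismailov \cite{AI} gave a constructive proof of the first part of Theorem 1 and reduced the general case to the existence of certain finite sets in the union of the lines. To our knowledge, both halves of the conjecture have remained open for $r\geq3$.

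The finite sets in question are known as closed paths, or cycles. For two directions, a closed path is traced by a point which moves alternately along the level sets of $\ba^1\cdot\bx$ and $\ba^2\cdot\bx$ and returns to its start. One can therefore look for closed paths by composing affine maps between the lines. For three or more directions the motion branches at every point, and this description is lost.

Our way around the difficulty comes from Ismailov's theorem that Kolmogorov's three-layer network represents all functions, continuous or not (\cite{Is23}, see also \cite[Theorem 3.1]{Is08}). His proof never needs to know what a closed path looks like. The representation of a class of well-behaved functions rules out closed paths, and the absence of closed paths gives the representation of all functions. In \cite{Is23} the well-behaved functions are the continuous ones. We use polynomials instead, for which interpolation on lines is a sequence of $r\times r$ linear systems. In the plane this solves the problem directly. In higher dimensions we combine the same systems with the irreducibility of their determinants. Finally, a count of equations and unknowns produces a closed path in any $r+1$ lines. In this way we obtain both halves of the conjecture.

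\section{Main result}

Consider $r$ lines and their union,
\begin{equation*}
\ell_j=\{t\bb^j+\bc^j:\ t\in\R\},\quad j=1,\dots,r,\qquad X=\ell_1\cup\dots\cup\ell_r,
\end{equation*}
where $\bb^j,\bc^j\in\R^d$ and $\bb^j\neq\mathbf{0}$. Write $\bb=(\bb^1,\dots,\bb^r)$ and put
\begin{equation*}
\lambda_{ij}=\ba^i\cdot\bb^j,\qquad \gamma_{ij}=\ba^i\cdot\bc^j,\qquad
D_n=D_n(\bb)=\det\big(\lambda_{ij}^{\,n}\big)_{i,j=1}^{r},\quad n\geq1.
\end{equation*}

\bigskip

\textbf{Theorem 2.} \textit{Let $d,r\geq2$ and let $\ba^1,\dots,\ba^r\in\R^d$ be pairwise linearly independent.}

(a) \textit{No union of $r+1$ distinct lines is an interpolation set. Moreover, the union of any $2r+1$ pairwise disjoint rays contains a set of at most $N(r)$ points which is not an interpolation set, where $N(r)$ depends only on $r$.}

(b) \textit{Let $d=2$. Every union of $r-1$ lines is an interpolation set. The union $X$ of $r$ lines is an interpolation set, whatever the points $\bc^j$, provided that $D_n\neq0$ for all $n\geq r$. This condition holds for all $\bb$ in an open subset of $\R^{2r}$ of full measure.}

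(c) \textit{Let the directions span a space of dimension at least three. Then $X$ is an interpolation set for almost all choices of the $\bb^j$ and $\bc^j$. More precisely, suppose that the $rd$ coordinates of $\bb$ are algebraically independent over the field generated by the coordinates of the $\ba^i$ and $\bc^j$. Then $X$ is an interpolation set if and only if $\{\bc^1,\dots,\bc^r\}$ is one.}

(d) \textit{Let the lines $\ell_j$ be distinct and have a common point. Then $X$ is an interpolation set if and only if $D_n\neq0$ for at least one odd $n$ and for at least one even $n\geq2$.}

\bigskip

For $r=2$ we have $D_n=(\lambda_{11}\lambda_{22})^n-(\lambda_{12}\lambda_{21})^n$, so (a) and (d) contain Theorem 1. Parts (b) and (c) leave out only the case where $d\geq3$ and the directions span a plane. Let $\Pi$ be the orthogonal projection onto that plane. The sums (1) depend only on $\Pi\bx$. Hence $X$ is an interpolation set if and only if $\Pi$ is one-to-one on $X$ and $\Pi X$ is an interpolation set. Two skew lines whose projections cross violate the first requirement. So in this case, as already for $r=2$, the lines cannot be taken in general position in $\R^d$. But (b) applies in every plane on which $\Pi$ is one-to-one. Thus, for every system of $r$ directions, the largest number of lines on which all data can be interpolated is exactly $r$.

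\bigskip

\textbf{Proof.} A nonempty set of distinct points $\{\bx_1,\dots,\bx_m\}$ is a \textit{closed path} if there are nonzero real weights $\mu_1,\dots,\mu_m$ such that
\begin{equation*}
\sum_{p:\ \ba^i\cdot\bx_p=y}\mu_p=0\qquad\text{for all }y\in\R,\ i=1,\dots,r. \tag{2}
\end{equation*}
The coefficients of this system are $0$ and $1$, so the weights can be chosen to be integers. An equivalent form of (2) is
\begin{equation*}
\sum_{p=1}^{m}\mu_p\,g(\ba^i\cdot\bx_p)=0\qquad\text{for all }g:\R\to\R,\ i=1,\dots,r. \tag{3}
\end{equation*}
By Lagrange interpolation, it is enough to check (3) for $g(y)=y^n$, $n\geq0$. We use the following criterion \cite[Theorem 2.6]{Is08}, which is also the central step of \cite{Is23}.

\medskip

\textit{A set is an interpolation set if and only if it contains no closed path.}

\medskip

Two elementary facts will be needed more than once. The first is that
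\begin{equation*}
(\ba^1\cdot\bx)^n,\dots,(\ba^k\cdot\bx)^n\ \text{ are linearly independent if }k\leq\min(r,n+1). \tag{4}
\end{equation*}
Indeed, fix $i\leq k$, and for each $l\leq k$, $l\neq i$, differentiate once along a vector orthogonal to $\ba^l$ but not to $\ba^i$. This annihilates all the powers except the $i$-th. It follows from (4) that $D_n$ is a nonzero polynomial in $\bb$ for $n\geq r-1$.

For the second fact, let $s_1,\dots,s_k$ be distinct elements of a subfield of $\R$, and let $M(n)=\sum_{p=1}^k\mu_ps_p^n$. Then for each $p$ there are $\theta_0,\dots,\theta_{k-1}$ in this subfield such that
\begin{equation*}
\mu_ps_p^n=\sum_{l=0}^{k-1}\theta_lM(n+l)\qquad\text{for all }n\geq0. \tag{5}
\end{equation*}
They are the coefficients of the Lagrange polynomial which equals $1$ at $s_p$ and $0$ at the other nodes.

\bigskip

\textit{Part} (a). We begin with the following assertion.

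\medskip

\textit{Let $\varepsilon>0$ and let $\varphi_s(t)=\alpha_st+\beta_s$, $s=1,\dots,q$, where all $\alpha_s>0$. Then there is a nonempty finite set $E\subset(0,\infty)$, of size bounded in terms of $q$ and $\varepsilon$, such that}
\begin{equation*}
|\varphi_s(E)\setminus E|\leq\varepsilon|E|,\qquad s=1,\dots,q. \tag{6}
\end{equation*}

\medskip

This is a form of F{\o}lner's condition \cite{Fol} for the affine group of the line, which is solvable and hence amenable. We give the construction in order to have the bound on $|E|$.

Let first $u_1,\dots,u_q$ be elements of an abelian group, and let $B_n$ be the set of all sums $\sum_sn_su_s$ with integers $0\leq n_s\leq n$. Then $|B_0|=1$, $|B_n|\leq(n+1)^q$, and $B_{n+1}$ contains both $B_n$ and $B_n+u_s$. Choose $n_0$ with $(1+\varepsilon/2)^{n_0}>(n_0+1)^q$. For some $n<n_0$ we must have $|B_{n+1}|\leq(1+\varepsilon/2)|B_n|$. For this $n$,
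\begin{equation*}
|B_n|\leq n_0^q,\qquad |(B_n+u_s)\setminus B_n|\leq\frac{\varepsilon}{2}|B_n|,\quad s=1,\dots,q.
\end{equation*}

Apply this to $\alpha_1,\dots,\alpha_q$ in the multiplicative group $(0,\infty)$, and call the resulting set $A$. Apply it again to the $q|A|$ numbers $\beta_s/\alpha$, $\alpha\in A$, in the additive group $\R$, and call the resulting set $B$. If $\tau$ is large, the numbers $\alpha(\tau+\beta)$, $(\alpha,\beta)\in A\times B$, are positive and distinct. Let $E$ be the set of these numbers. We have
\begin{equation*}
\varphi_s\big(\alpha(\tau+\beta)\big)=\alpha'\Big(\tau+\beta+\frac{\beta_s}{\alpha'}\Big),\qquad\alpha'=\alpha_s\alpha.
\end{equation*}
There are at most $\frac{\varepsilon}{2}|A||B|$ pairs $(\alpha,\beta)$ with $\alpha'\notin A$, and at most $\frac{\varepsilon}{2}|A||B|$ pairs with $\alpha'\in A$ and $\beta+\beta_s/\alpha'\notin B$. All the other pairs give a point of $E$. This proves (6).

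The count which follows is modelled on Tamari's argument for group rings of amenable groups (see the appendix to \cite{Bar}). Put $k=2r+1$, and let $\{t\bb^j+\bc^j:t>0\}$, $j=1,\dots,k$, be pairwise disjoint rays. If the function
\begin{equation*}
t\mapsto\ba^i\cdot(t\bb^j+\bc^j) \tag{7}
\end{equation*}
is not constant, write it as $\pm\varphi_{ij}(t)$, where $\varphi_{ij}$ is affine and increasing. If it is constant, put $\varphi_{ij}(t)=t+1$. Choose $E$ satisfying (6) for these $rk$ maps, with $\varepsilon=1/(2rk)$.

On $E$, each function (7) takes at most $\varepsilon|E|$ values outside $E\cup(-E)$. For a nonconstant function this follows at once from (6). For a constant one it holds because $1\leq|(E+1)\setminus E|\leq\varepsilon|E|$. Now consider the $k|E|$ distinct points $t\bb^j+\bc^j$, $t\in E$, $j=1,\dots,k$. On these points each $\ba^i\cdot\bx$ takes at most $(2+k\varepsilon)|E|$ values. So the system (2) for these points has $k|E|$ unknowns and at most
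\begin{equation*}
r(2+k\varepsilon)|E|=\Big(2r+\frac12\Big)|E|<k|E|
\end{equation*}
nontrivial equations. It therefore has a nonzero solution. The points with nonzero weight form a closed path, whose size is bounded in terms of $r$.

Outside a large ball, $r+1$ distinct lines split into $2r+2$ pairwise disjoint rays. This completes the proof of (a).

\bigskip

\textit{Part} (b). The first assertion follows from a convexity argument which goes back to R\'enyi \cite{Ren}. Let $Q$ be the convex hull of a closed path in $\R^2$. By (2), the maximum of $\ba^i\cdot\bx$ on the path is attained at two or more points, and so is the minimum. Since $r\geq2$, the path is not collinear, and the polygon $Q$ has two sides orthogonal to each $\ba^i$. Thus $Q$ has at least $2r$ vertices. A line contains at most two of them, so $r-1$ lines cannot cover the path.

Suppose now that $D_n\neq0$ for all $n\geq r$. We claim that every polynomial agrees on $X$ with a sum (1) in which the $g_i$ are polynomials. This is a decomposition of Fischer type, as in the theory of the Goursat problem (see \cite{Sh}).

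Let $L_j$ be a polynomial of degree one vanishing on $\ell_j$, and let $L_j^0$ be its linear part, so that $L_j^0(\bb^j)=0$. Put $P=L_1\cdots L_r$ and $P^0=L_1^0\cdots L_r^0$. As $D_r\neq0$, the vectors $\bb^j$ are pairwise linearly independent. Hence a homogeneous polynomial in two variables which vanishes at all the $\bb^j$ is divisible by $P^0$.

Let $f$ be a polynomial of degree $n$ and let $f_n$ be its homogeneous part of degree $n$. We show that
\begin{equation*}
f_n(\bx)=\sum_{i=1}^{r}\alpha_i(\ba^i\cdot\bx)^n+P^0(\bx)h(\bx) \tag{8}
\end{equation*}
for some real $\alpha_i$ and some $h$ which is either zero or a homogeneous polynomial of degree $n-r$. If $n<r$, then by (4) the first $n+1$ powers form a basis of the homogeneous polynomials of degree $n$, and we take $h=0$. If $n\geq r$, then $D_n\neq0$ allows us to solve the system
\begin{equation*}
\sum_{i=1}^{r}\alpha_i\lambda_{ij}^{\,n}=f_n(\bb^j),\qquad j=1,\dots,r.
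\end{equation*}
The difference $f_n-\sum_i\alpha_i(\ba^i\cdot\bx)^n$ then vanishes at all the $\bb^j$, which gives (8). By (8), the polynomial $f-\sum_i\alpha_i(\ba^i\cdot\bx)^n-Ph$ is zero or has degree less than $n$. Since $P=0$ on $X$, the claim follows by induction on $n$.

We now argue as in \cite{Is23}. If $X$ contained a closed path $\{\bx_1,\dots,\bx_m\}$, then by (3) the functional
\begin{equation*}
G(f)=\sum_{p=1}^{m}\mu_pf(\bx_p)
\end{equation*}
would vanish on all the sums (1), and therefore on all polynomials. But $G(f)\neq0$ for $f(\bx)=\prod_{p\geq2}|\bx-\bx_p|^2$. So $X$ contains no closed path and is an interpolation set.

To prove the last assertion of (b), expand the determinant:
\begin{equation*}
D_n=\sum_{\pi}\operatorname{sgn}(\pi)\,w_\pi^n,\qquad w_\pi=\prod_{j=1}^{r}\big(\ba^{\pi(j)}\cdot\bb^j\big), \tag{9}
\end{equation*}
where $\pi$ runs over the permutations of $\{1,\dots,r\}$. By unique factorization, the $w_\pi^2$ are distinct polynomials in $\bb$. Hence the set $U$ on which the numbers $|w_\pi|$ are distinct is open and has full measure. In a neighborhood of any point of $U$, one of these numbers exceeds all the others by a fixed factor $\theta>1$, and there $D_n\neq0$ as soon as $\theta^n\geq r!$. So locally in $U$ only finitely many of the conditions $D_n\neq0$ can fail. For $n\geq r$ each of them fails only on the zero set of a nonzero polynomial. Therefore the points of $U$ at which they all hold form an open set of full measure.

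\bigskip

\textit{Part} (c). Here the sums (1) with polynomial $g_i$ need not reproduce all polynomials on $X$, because the systems of low degree may be unsolvable. The following property of the determinants makes up for this.

\medskip

\textit{If the directions span a space of dimension at least three and $n\geq r-1$, then $D_n$ is irreducible over $\C$ as a polynomial in the coordinates of $\bb$.}

\medskip

We may assume that $\ba^1,\ba^2,\ba^3$ are linearly independent. The form
\begin{equation*}
\Phi(\bx)=(\ba^1\cdot\bx)^n+(\ba^2\cdot\bx)^n+(\ba^3\cdot\bx)^n
\end{equation*}
is irreducible over $\C$, since the projective Fermat curve is smooth. Let $W\subset\C^r$ be the span of the vectors $\big((\ba^i\cdot\by)^n\big)_{i=1}^r$, where $\by$ runs over the zeros of $\Phi$ in $\C^d$. A vector $(\alpha_i)$ annihilates $W$ exactly when $\sum_i\alpha_i(\ba^i\cdot\bx)^n$ vanishes at all these zeros. By the Nullstellensatz, this means that the sum is a constant multiple of $\Phi$. By (4), it means that $(\alpha_i)$ is a multiple of $(1,1,1,0,\dots,0)$. Thus $\dim W=r-1$. Choose zeros $\by^2,\dots,\by^r$ whose vectors form a basis of $W$. The cofactors of the first column in $D_n(\bx,\by^2,\dots,\by^r)$ form a nonzero vector annihilating $W$. Therefore
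\begin{equation*}
D_n(\bx,\by^2,\dots,\by^r)=\kappa\,\Phi(\bx),\qquad\kappa\neq0. \tag{10}
\end{equation*}

Write $D_n=Q_1\cdots Q_k$ with irreducible factors $Q_s$. Since $D_n$ is homogeneous in each vector variable $\bb^j$, so is every $Q_s$. The substitution in (10) turns $Q_s$ into a nonzero form in $\bx$ whose degree is the degree of $Q_s$ in $\bb^1$. As $\Phi$ is irreducible, exactly one of the factors involves $\bb^1$.

A permutation of the $\bb^j$ changes at most the sign of $D_n$. Hence each $\bb^j$ occurs in exactly one factor, and the resulting partition of $\{1,\dots,r\}$ into $k$ classes is invariant under all permutations. Such a partition has either one class or $r$ classes. In the second case, after renumbering, $D_n=Q_1(\bb^1)\cdots Q_r(\bb^r)$. This product does not vanish identically for $\bb^1=\dots=\bb^r$, whereas $D_n$ does. So $k=1$, and $D_n$ is irreducible.

Let now $K$ be the field generated by the coordinates of the $\ba^i$ and $\bc^j$, and let the coordinates of $\bb$ be algebraically independent over $K$. Then $K[\bb]\subset\R$ is a polynomial ring in $rd$ variables, with field of fractions $K(\bb)$. Suppose that $\{\bx_1,\dots,\bx_m\}\subset X$ is a closed path with integer weights $\mu_p$. For each $p$ choose an index $j(p)$ and a real $t_p$ such that
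\begin{equation*}
\bx_p=t_p\bb^{j(p)}+\bc^{j(p)}.
\end{equation*}
We shall prove that all the $t_p$ are zero.

First we replace the $t_p$ by rational functions of $\bb$. Let $V\subset\R$ be the vector space over $K(\bb)$ spanned by $1,t_1,\dots,t_m$. Since $K(\bb)$ is infinite, given finitely many nonzero vectors of $V$ there is a linear functional vanishing at none of them. So there is a $K(\bb)$-linear map $\psi:V\to K(\bb)$ with $\psi(1)=1$ which is one-to-one on the set $\{0,t_1,\dots,t_m\}$. Put
\begin{equation*}
s_p=\psi(t_p),\qquad M_j(n)=\sum_{p:\ j(p)=j}\mu_ps_p^n.
\end{equation*}
For fixed $j$, the elements $s_p$ with $j(p)=j$ are distinct, so (5) applies to $M_j$. Also,
\begin{equation*}
\psi(\ba^i\cdot\bx_p)=\lambda_{i\,j(p)}s_p+\gamma_{i\,j(p)}. \tag{11}
\end{equation*}
Apply (3) to a function $g$ which equals $\psi(y)^n$ for $y\in V$. By the binomial formula,
\begin{equation*}
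\sum_{j=1}^{r}\lambda_{ij}^{\,n}M_j(n)=-\sum_{j=1}^{r}\sum_{l=0}^{n-1}\binom{n}{l}\lambda_{ij}^{\,l}\gamma_{ij}^{\,n-l}M_j(l),\qquad i=1,\dots,r. \tag{12}
\end{equation*}

Next we show that the $s_p$ are polynomials. We follow the classical principle, familiar from Fatou's lemma on rational series, that power sums with bounded denominators come from integral elements. Fix an irreducible $Q\in K[\bb]$. For $z\in K(\bb)$ let $v(z)$ be the exponent of $Q$ in the factorization of $z$, with $v(0)=+\infty$. For all large $n$ the determinant $D_n$ is irreducible of degree $rn>\deg Q$, so $v(D_n)=0$. All the coefficients in (12) belong to $K[\bb]$. Hence, for these $n$, Cramer's rule gives
\begin{equation*}
\min_jv\big(M_j(n)\big)\geq\min_{j}\ \min_{l<n}v\big(M_j(l)\big).
\end{equation*}
It follows that $v(M_j(n))$ is bounded below uniformly in $j$ and $n$. By (5), the sequence $v(\mu_ps_p^n)=n\,v(s_p)$, $n\geq1$, is bounded below as well. Thus $v(s_p)\geq0$. Since $Q$ was arbitrary, $s_p\in K[\bb]$.

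The right-hand side of (11) is now a polynomial in $\bb$. Its constant term is $\gamma_{i\,j(p)}$, because $\lambda_{i\,j(p)}$ is a linear form in $\bb$. So $\lambda_{i\,j(p)}s_p$ is obtained from the number $\ba^i\cdot\bx_p$ by applying $\psi$ and deleting the constant term. In particular, it is a function of this number alone. We may therefore use (3) once more, and we obtain
\begin{equation*}
\sum_{j=1}^{r}\lambda_{ij}^{\,n}M_j(n)=0,\qquad i=1,\dots,r,\quad n\geq1. \tag{13}
\end{equation*}
For $n\geq r-1$ we have $D_n\neq0$, and so $M_j(n)=0$. By (5) all the $s_p$ vanish, and by the choice of $\psi$ so do all the $t_p$.

Thus every closed path in $X$ lies in $\{\bc^1,\dots,\bc^r\}$, which proves the precise statement in (c). Suppose finally that the coordinates of all the $\bb^j$ and $\bc^j$ together are algebraically independent over the countable field generated by the coordinates of the $\ba^i$. This excludes only countably many zero sets of nonzero polynomials, hence a set of measure zero. The precise statement then applies. The numbers $\ba^1\cdot\bc^j$ are distinct, so $\{\bc^1,\dots,\bc^r\}$ is an interpolation set, and therefore so is $X$.

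\bigskip

\textit{Part} (d). After a translation we may take all $\bc^j=\mathbf{0}$. Let $\mathcal{E}$ be the ring of finite sums $h(z)=\sum_t\nu_tt^z$ with $t>0$ and $\nu_t\in\R$. A nonzero element of $\mathcal{E}$ does not vanish for large real $z$, since its term with the largest $t$ dominates. In particular, $\mathcal{E}$ is an integral domain. For $e\in\{1,2\}$ define a matrix $H^e$ over $\mathcal{E}$ by
\begin{equation*}
H^e_{ij}(z)=(\operatorname{sgn}\lambda_{ij})^e\,|\lambda_{ij}|^z,
\end{equation*}
the entry being zero when $\lambda_{ij}=0$. For positive $n\equiv e\pmod 2$ we have $H^e_{ij}(n)=\lambda_{ij}^{\,n}$ and $\det H^e(n)=D_n$.

Suppose that $D_n\neq0$ for some positive $n$ of each parity. Then $\det H^1$ and $\det H^2$ are nonzero, so $D_n\neq0$ for all large $n$. Given a closed path with points $\bx_p=t_p\bb^{j(p)}$, define $M_j(n)$ as above with $s_p=t_p$. Equations (13) follow directly from (3). Hence $M_j(n)=0$ for large $n$, and by (5) all the $t_p$ vanish. But a single point is not a closed path. So $X$ is an interpolation set.

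Conversely, suppose that $D_n=0$ for all positive $n\equiv e\pmod2$. Then $\det H^e=0$ in $\mathcal{E}$. So there are $h_1,\dots,h_r\in\mathcal{E}$, not all zero, with $\sum_jH^e_{ij}h_j=0$ for every $i$. After multiplying them by $2^z-1$, we may assume that $h_j(0)=0$. Write $h_j(z)=\sum_t\nu_{jt}t^z$. Give the weight $\nu_{jt}$ to the point $t\bb^j$ and the weight $(-1)^e\nu_{jt}$ to the point $-t\bb^j$. These points are distinct, and the weighted sum of the values of $(\ba^i\cdot\bx)^n$ at them is
\begin{equation*}
\big(1+(-1)^{e+n}\big)\sum_{j=1}^{r}\lambda_{ij}^{\,n}h_j(n).
\end{equation*}
This is zero for $n=0$ because $h_j(0)=0$, for $n\not\equiv e$ because of the first factor, and for positive $n\equiv e$ by the choice of the $h_j$. Hence (3) holds, and the points of nonzero weight form a closed path in $X$. The proof of the theorem is complete. \hfill$\square$

\bigskip

\textbf{Remark 1.} There is an explicit family of lines satisfying the condition in (b): it holds whenever the lines are pairwise nonparallel and all $\lambda_{ij}>0$. To see this, rescale the $\ba^i$ so that $\ba^i\cdot\bb^r=1$. They become $r$ distinct points of a segment on which the affine functions $u_j(\ba)=\ba\cdot\bb^j$ are positive and pairwise nonproportional. For $n\geq k-1$, a nontrivial combination of $u_1^n,\dots,u_k^n$ has at most $k-1$ zeros on this segment. This follows by the usual induction with Rolle's theorem, since for $j<k$ the derivative of $(u_j/u_k)^n$ is a nonzero constant multiple of $u_j^{n-1}/u_k^{n+1}$. Taking $k=r$ gives $D_n\neq0$.

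\bigskip

\textbf{Remark 2.} Exceptional $r$-tuples of lines exist for every system of directions. Take $r$ distinct lines orthogonal to $\ba^r$. The function $\ba^r\cdot\bx$ is constant on each of them. So the count in part (a), applied to their $2r$ rays, gives $2r|E|$ unknowns and at most $(2r-\frac32)|E|$ equations, and there is a closed path. For another example, let $d=2$, let $r$ be odd, and let $\bb^j$ be $\ba^j$ rotated counterclockwise through a right angle. The matrix $(\lambda_{ij}^{\,n})$ is skew-symmetric of odd order for every odd $n$. By (d), the lines $\R\bb^j$ do not form an interpolation set.

\section{Conclusion}

The number of lines on which ridge functions with fixed directions can fit arbitrary data was known for one and two directions. We have shown that it always equals the number of directions. In the plane, interpolation is possible on any $r-1$ lines, on almost any $r$ lines, and on no $r+1$ lines. The obstruction on $r+1$ lines is a finite set of bounded size. It therefore also prevents the interpolation of some polynomial of degree bounded in terms of $r$, and even its pointwise approximation. In particular, a one-hidden-layer network whose weights lie along $r$ fixed directions is not a universal approximator on $r+1$ lines, whatever its width and activation function.

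Theorem 2 lists all the exceptional $r$-tuples only when the lines are concurrent. For other lines our conditions are sufficient, and a complete description of the exceptions remains to be found. Also, for arbitrary data the functions $g_i$ are obtained, as in \cite{Is23}, by extending a linear functional with the help of Zorn's lemma, and we claim no regularity for them. For polynomial data in the plane, on the other hand, the proof of (b) computes polynomial $g_i$ by solving one linear system of order at most $r$ in each degree.

\end{document}
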